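# The Price of Order in High-Dimensional Tensor Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-dimensional tensor discriminant analysis (HD-TDA) classifier is known to be minimax optimal for tensors of any fixed order. With $s$ relevant entries out of $p$, its excess misclassification risk is of order $s\log p/n$. We ask what happens when the order grows. For mode correlation matrices with eigenvalues in $[C_\lambda^{-1},C_\lambda]$, we show that the cost of the order is bounded by a polynomial in $s$, and we find the exact exponent. For orders up to $s^{o(1)}$ and large samples, the worst-case excess risk of HD-TDA is $s^{2C_\lambda-1+o(1)}\log p/n$. No tuning improves this exponent, although best subset selection attains $s\log p/n$ at every order. The proofs also give a sharp entropy inequality for Kronecker products of arbitrarily many correlation matrices.

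*Keywords:* Compatibility condition; complex interpolation; discriminant analysis; Kronecker product; tensor

## 1. Introduction

Tensors with many modes arise when measurements are cross-classified by many factors. For example, $M$ two-level factors produce a $2\times\cdots\times2$ array with $2^M$ entries. Kronecker products of many small correlation matrices have also been proposed as parsimonious models for large correlation matrices (Hafner, Linton and Tang, 2020). In such problems the dimension is high because the order is high.

Tensor discriminant analysis (TDA) classifies tensors under a normal model with a separable covariance. Pan, Mai and Zhang (2019) proposed the lasso-type HD-TDA estimator for this model. Min and Mai proved that its excess misclassification risk has the optimal rate $s\log p/n$ when every mode covariance has bounded eigenvalues. This extends the vector theory of Cai and Zhang (2019) to any order $M$.

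However, that theory does not track how the constants depend on $M$. The eigenvalues of a Kronecker product multiply, so the smallest one can be $C_\lambda^{-M}$. The usual argument then gives $C_\lambda^M s\log p/n$, which for short modes loses a power of $p$. Is this loss real, or is HD-TDA optimal uniformly in the order?

We show that neither is true. The exponential factor can be replaced by a power of $s$. The resulting exponent is

$$\kappa=2C_\lambda-1,$$

and it cannot be reduced, even by oracle tuning. Hence any fixed correlation within modes, however weak, can make HD-TDA polynomially suboptimal. The main tool is a construction that interpolates analytically between the maximum norm and the dual covariance norm, one mode at a time.

Section 2 reviews the model and the estimator. Section 3 states the bounds and the inequalities behind them, and compares them with earlier work. Section 4 discusses what remains open. All proofs are in the supplementary material that follows.

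## 2. Background

### 2.1. Notation

Consider tensors of size $p_1\times\cdots\times p_M$ with all $p_m\ge2$. Let $p=\prod_m p_m$ and $p_{-m}=p/p_m$. We identify a tensor with the vector of its entries in lexicographic order. The inner product and the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The mode-$m$ matricization of $U$ is $U_{(m)}$, and $U_S$ is obtained by setting the entries outside $S$ to zero.

For $\Sigma=\Sigma_1\otimes\cdots\otimes\Sigma_M$, define the dual pair of norms

$$\|U\|_\Sigma^2=U^T\Sigma U,\qquad \|G\|_*^2=\overline G^{\,T}\Sigma^{-1}G,$$

where $G$ may be complex. Constants, including those in $\lesssim$ and $O(\cdot)$, never depend on $n$, $s$, $M$ or $p_m$.

### 2.2. The Tensor Discriminant Analysis Model

Let $Y\in\{1,2\}$ with $P(Y=k)=\pi_k$. The TDA model is

$$X\mid(Y=k)\sim \mathrm{TN}(\mu_k,\Sigma_1,\dots,\Sigma_M),$$

that is, $X$ is normal with mean $\mu_k$ and covariance $\Sigma$ in class $k$. Write $\delta=\mu_2-\mu_1$. The discriminant tensor is $B=\Sigma^{-1}\delta$, and the separation is $\Delta=\|B\|_\Sigma$. The Bayes rule assigns a new observation $Z$ to class 2 when

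$$\log(\pi_2/\pi_1)+\langle B,Z-(\mu_1+\mu_2)/2\rangle>0. \tag{2.1}$$

### 2.3. The HD-TDA Estimator

Given $n$ independent pairs $(Y^i,X^i)$, let $\widehat\pi_k$ and $\widehat\mu_k$ be the class proportions and means, and let $\widehat\delta=\widehat\mu_2-\widehat\mu_1$. Put

$$\widehat\Sigma_m=\frac1{(n-2)p_{-m}}\sum_{i=1}^n(X^i-\widehat\mu_{Y^i})_{(m)}(X^i-\widehat\mu_{Y^i})_{(m)}^T,\qquad \widehat\Sigma=\widehat\Sigma_1\otimes\cdots\otimes\widehat\Sigma_M .$$

The HD-TDA estimator is

$$\widehat B_\lambda\in\arg\min_U\big\{\langle U,\widehat\Sigma U\rangle-2\langle U,\widehat\delta\rangle+\lambda\|U\|_1\big\}. \tag{2.2}$$

The classifier $\widehat C_\lambda$ substitutes $\widehat B_\lambda$, $\widehat\mu_k$ and $\widehat\pi_k$ into (2.1).

## 3. Main Results

### 3.1. Parameter Space and the Excess Risk

Fix $c\in(0,1/2]$, $C>0$ and $C_\lambda>1$. Let $\mathcal G_0$ consist of the parameters $\theta$ for which $\pi_k\ge c$, $C\le\Delta\le3C$, $B$ has at most $s$ nonzero entries, and

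$$\text{each }\Sigma_m\text{ has unit diagonal and eigenvalues in }[C_\lambda^{-1},C_\lambda]. \tag{3.1}$$

This is the parameter space of Min and Mai, restricted to standardized entries. Without the unit diagonal, the variances of two entries could differ by a factor $C_\lambda^{2M}$, and an unweighted penalty would be unsuitable for that reason alone. The restriction also makes each $\widehat\Sigma_m$ unbiased.

Let $R_\theta(\widehat C)$ be the misclassification probability of a classifier given the training data, and let $R_{\rm opt}(\theta)$ be that of the Bayes rule. Throughout, we write

$$a=\frac1{C_\lambda},\qquad \rho=1-a,\qquad \kappa=2C_\lambda-1=\frac{1+\rho}{1-\rho}.$$

Our bounds involve the quantity

$$\Gamma(s,M)=s^\kappa\exp\Big\{C_0\sqrt{\log(2s)\,\log(2\min(s,M))}\Big\},$$

where the constant $C_0$ is given by Theorem 3.5 below with $L=(1+\rho)/2$.

### 3.2. Upper Bound

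**Theorem 3.1.** *Assume that $\Gamma(s,M)\log p/n\le c_1$ for a sufficiently small constant $c_1$, and choose $\lambda=C_1\sqrt{\log p/n}$ for a sufficiently large constant $C_1$. For every $\theta\in\mathcal G_0$, with probability at least $1-O(p^{-1})$, problem (2.2) has a solution and every solution satisfies the following.*

(i) *(Estimation error)*

$$\|\widehat B_\lambda-B\|_\Sigma^2\lesssim\Gamma(s,M)\frac{\log p}n,\qquad \|\widehat B_\lambda-B\|_1\lesssim\Gamma(s,M)\sqrt{\frac{\log p}n}.$$

(ii) *(Prediction error)*

$$R_\theta(\widehat C_\lambda)-R_{\rm opt}(\theta)\lesssim\Gamma(s,M)\frac{\log p}n .$$

**Remark 1.** At every order, $\Gamma(s,M)\le(2s)^{\kappa+C_0}$. When $M\le s^{o(1)}$, we have $\Gamma(s,M)=s^{\kappa+o(1)}$. In general, for each $\epsilon>0$,

$$\Gamma(s,M)\le(2s)^{\kappa+\epsilon}(2M)^{C_0^2/(4\epsilon)}.$$

Since $M\le\log_2p$, the rate is always at most $s^{\kappa+\epsilon}/n$ up to a power of $\log p$. Individual modes may be much longer than $n$.

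### 3.3. Lower Bound

The next theorem shows that the exponent $\kappa$ is exact. It holds simultaneously for all $\lambda$, so it covers cross-validation and oracle tuning.

**Theorem 3.2.** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Let all $p_m=2$, let $s\to\infty$, and assume that*

$$C_\epsilon\log n\le M\le n/s^{2\kappa+2}.$$

*Then there are parameters $\theta\in\mathcal G_0$ for which, with probability tending to one,*

$$\inf_{\lambda>0}\big\{R_\theta(\widehat C_\lambda)-R_{\rm opt}(\theta)\big\}\ge s^{\kappa-\epsilon}\,\frac{\log p}n .$$

This loss is due to the penalty. Let $\widetilde C$ be the classifier obtained from (2.2) by removing the penalty and requiring $U$ to have at most $s$ nonzero entries.

**Proposition 3.3.** *Assume that $s\log p/n\le c_1$. For every order $M$ and every $\theta\in\mathcal G_0$, with probability at least $1-O(p^{-1})$,*

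$$R_\theta(\widetilde C)-R_{\rm opt}(\theta)\lesssim s\log p/n.$$

**Remark 2.** Polynomial suboptimality begins at orders proportional to $\log s$. The elementary bound $\|U_S\|_1^2\le |S|C_\lambda^M\|U\|_\Sigma^2$ allows $\Gamma(s,M)$ to be replaced by $sC_\lambda^M$ in the proof of Theorem 3.1. This recovers the fixed-order rate of Min and Mai, and gives $s^{1+o(1)}\log p/n$ when $M=o(\log s)$. On the other hand, Theorem 3.2 applies with $n$ a power of $s$ and $M\asymp\log s$. There HD-TDA loses a factor $s^{2(C_\lambda-1)-\epsilon}$ relative to $\widetilde C$.

**Remark 3.** The lasso is known to be suboptimal for certain ill-conditioned designs (Zhang, Wainwright and Jordan, 2017; Kelner et al., 2021). Bellec (2018) and van de Geer (2018) related its error for strong signals to the compatibility constant. Our proof follows the same principle: a small penalty fits noise, and a large penalty causes bias. The new ingredient is the size of this constant under a separable covariance whose factors are all well conditioned.

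### 3.4. Two Inequalities for Separable Covariances

The exponent $\kappa$ is the best constant in an inequality that involves neither the order nor the dimensions. For $\|U\|_1=1$, let $H(U)=-\sum_j|U_j|\log|U_j|$.

**Theorem 3.4.** *Let $\Sigma_1,\dots,\Sigma_M$ be correlation matrices with smallest eigenvalues at least $C_\lambda^{-1}$. Every real tensor with $\|U\|_1=1$ satisfies*

$$\|U\|_\Sigma^2\ge e^{-\kappa H(U)}.$$

*No smaller constant can replace $\kappa$, even if every $\Sigma_m$ equals $\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}$.*

The same construction gives a compatibility condition in the sense of van de Geer and Bühlmann (2009).

**Theorem 3.5.** *For every $L>\rho$ there is a constant $C_0=C_0(C_\lambda,L)$ such that, under (3.1), every real tensor $U$ and every set $S$ of at most $s$ indices satisfy*

$$\|U_S\|_1\le L\|U_{S^c}\|_1+\Gamma(s,M)^{1/2}\|U\|_\Sigma .$$

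**Remark 4.** No bound free of $M$ holds for $L<\rho$. Take the $2\times2$ factors of Theorem 3.4. Put the value $\rho$ at one index, and $-1/M$ at each of the $M$ indices that differ from it in one mode. This tensor has $\|U\|_\Sigma^2=(1-\rho^2)/M$. In particular, if $C_\lambda\ge3/2$, the restricted eigenvalue over the customary cone $\|U_{S^c}\|_1\le3\|U_S\|_1$ tends to zero as $M$ grows, even for $s=1$.

**Remark 5.** The restricted isometry bounds for Kronecker products in Jokar and Mehrmann (2009) and Duarte and Baraniuk (2012) multiply over the factors, and so deteriorate exponentially with $M$. The closest dimension-free results come from noisy population recovery (Lovett and Zhang, 2015; De, Saks and Tang, 2016). They bound from below the $\ell_1$ norm of a noisy version of an exactly sparse function on the binary cube. They do not apply to the error of a lasso estimator, which is only approximately sparse.

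**Remark 6.** Several ideas in the proofs have precedents. Complex interpolation and extremal problems for analytic functions were used in population recovery by Moitra and Saks (2013), Polyanskiy, Suresh and Wu (2017) and De, O'Donnell and Servedio (2017). Following the heaviest slice at each mode is the halving strategy from exact learning; see Kothari (2014). Differentiating an interpolation inequality to obtain an entropy inequality goes back to Hirschman (1957).

## 4. Discussion

We have determined how much a growing order can cost the HD-TDA classifier. Its worst-case sparsity exponent rises from $1$ to $2C_\lambda-1$, while the exponent $1$ remains statistically attainable. The eigenvalue bound, which affects only the constant at fixed order, thus enters the rate.

The results have limits. We treat two classes and standardized entries. The lower bound is asymptotic, and we have not optimized $C_\epsilon$. The two bounds match when $C_\epsilon\log n\le M\le s^{o(1)}$ and $n\ge s^{2\kappa+2}M$. We have not determined the risk for smaller samples, or whether $\Gamma(s,M)$ can be replaced by a constant multiple of $s^\kappa$. Finally, Proposition 3.3 uses exhaustive search. It would be valuable to know whether a polynomial-time classifier can attain $s\log p/n$ uniformly in the order.

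## Supplementary Material

### A. Proofs of Theorems 3.4 and 3.5

#### A.1. An analytic family of tensors

**Lemma A.1.** *Assume (3.1). Let $w$ be a nonzero tensor with nonnegative entries, support $S$ and total $W=\sum_jw_j$. Fix signs $\sigma_j\in\{\pm1\}$ for $j\in S$ and a number $r_0\in[0,1/2]$. Put $K=1+18r_0^2/a^2$.*

*There is a tensor-valued function $G(\zeta)$, analytic near the strip $0\le\operatorname{Re}\zeta\le1$ and bounded on it, with the following properties.*

(i) *$\|G(\zeta)\|_\infty\le1$ when $\operatorname{Re}\zeta=0$.*

(ii) *$\|G(\zeta)\|_*^2\le K^MW^\kappa$ when $\operatorname{Re}\zeta=1$.*

(iii) *For $j\in S$, $G(0)_j=\sigma_j$ and $G'(0)_j=\frac\kappa2\sigma_j\log w_j$. For $j\notin S$, $|G(0)_j|\le\rho$.*

(iv) *Suppose that $w$ is the indicator of $S$ and $|S|\le s$. For $\alpha\in[0,1]$, put $\tau=\min\{\log s,\log(1/r_0)\}$ and $\nu=3\alpha^2\tau/(2a^2)$. If $s^\nu\le2$, then $\|G(\alpha)-G(0)\|_\infty\le W^\nu-1$.*

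*When $r_0=0$, the upper bound on the eigenvalues is not needed.*

*Proof.* We use induction on $M$. For $M=0$ the tensor is a scalar, and $G(\zeta)=\sigma W^{\kappa\zeta/2}$ has all four properties.

For $M\ge1$, slice along the first mode. Let $W_i$ be the total weight of slice $i$. Let $G_i$ be the function supplied by induction for that slice, with $G_i=0$ if $W_i=0$. Let $x$ be a slice of largest weight, and let $\rho_i$ be the $(i,x)$ entry of $\Sigma_1$. The $2\times2$ principal submatrices of $\Sigma_1$ show that $|\rho_i|\le\rho$ for $i\ne x$.

**Case 1: $W_x\le2W/3$.** Let the $i$th slice of $G$ be $G_i$. Properties (i), (iii) and (iv) are immediate. Since $\Sigma_1^{-1}\preceq a^{-1}I$ and $t^\kappa$ is convex, on $\operatorname{Re}\zeta=1$ we have

$$\|G\|_*^2\le a^{-1}K^{M-1}\sum_iW_i^\kappa\le K^{M-1}W^\kappa\cdot\frac{1+\kappa}2\big\{(2/3)^\kappa+(1/3)^\kappa\big\}.$$

The factor after $K^{M-1}W^\kappa$ equals one at $\kappa=1$. Its logarithmic derivative in $\kappa$ is

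$$\frac1{1+\kappa}-\log\frac32-\frac{\log2}{1+2^\kappa}.$$

This is at most $\frac12-\log\frac32-\frac15\log2<0$ on $[1,2]$, and at most $\frac13-\log\frac32<0$ afterwards. Hence (ii) holds.

**Case 2: $W_x>2W/3$.** For $i\ne x$, put $q_i=(W_i/W_x)^{1/2}$. Then

$$Q:=\sum_{i\ne x}q_i^2=W/W_x-1<1/2.$$

When $W_i>0$, define

$$r_i=\max(q_i,r_0),\quad u_i=r_i^\zeta,\quad A_i=\Big(\frac{1-u_i}{1-\rho u_i}\Big)^2,\quad D_i=\Big(\frac a{1-\rho u_i}\Big)^2r_i^{-(\kappa-1)\zeta}.$$

Let the $i$th slice of $G$ be

$$\begin{cases}G_x,& i=x,\\ \rho_iA_iG_x+D_iG_i,& i\ne x,\ W_i>0,\\ \rho_iG_x,&W_i=0.\end{cases}$$

On the strip $|u_i|\le1$, so $G$ is bounded there and analytic near it.

*Property (i).* When $|u_i|=1$, we have $\rho|1-u_i|^2+a^2=|1-\rho u_i|^2$. Thus $\rho|A_i|+|D_i|=1$, and (i) follows by induction.

*Property (iii).* At $\zeta=0$, we have $A_i=A_i'=0$ and $D_i=1$. Also $D_i'=0$ there, because $\kappa-1=2\rho/a$. So on slices of positive weight, $G$ and $G_i$ have the same value and derivative at zero. On the other slices, $G(0)$ is bounded by $\rho$.

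*Property (iv).* Take $\zeta=\alpha$, and put $v=\alpha\log(1/r_i)$ and $y=v^2/a^2$. Then $0\le A_i\le y$. As a function of $v$, $\log D_i$ vanishes at zero together with its derivative, and its second derivative lies in $[0,2/a^2]$. Hence $1\le D_i\le e^y$.

Moreover, $\log(1/r_i)$ is at most $\tau$ and at most $\frac12\log(W_x/W_i)$. Therefore

$$2A_i+D_i\le e^{3y}\le(W_x/W_i)^\nu .$$

By induction, $\|G_x(\alpha)\|_\infty\le W_x^\nu\le2\le 2W_i^\nu$. The $i$th slice of $G(\alpha)-G(0)$ is thus bounded by

$$2A_iW_i^\nu+D_i(W_i^\nu-1)+(D_i-1)=(2A_i+D_i)W_i^\nu-1\le W^\nu-1 .$$

The remaining slices follow directly from the induction hypothesis for $G_x$.

*Property (ii).* Let $\operatorname{Re}\zeta=1$, and write $G=(\Sigma_1e_x)\otimes G_x+E$, where $e_x$ is a coordinate vector. The $x$th slice of $E$ is zero, so the two terms are orthogonal with respect to $\Sigma^{-1}$. Put $N^2=K^{M-1}W_x^\kappa$. Then $\|G_x\|_*\le N$, $\|G_i\|_*\le Nq_i^\kappa$, and

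$$\|G\|_*^2\le N^2+a^{-1}\sum_{i\ne x,\,W_i>0}\|E_i\|_*^2,\qquad E_i=\rho_i(A_i-1)G_x+D_iG_i. \tag{A.1}$$

Abbreviate $u=u_i$ and $r=r_i=|u|$, and note that

$$A_i-1=-\frac{au\{2-(1+\rho)u\}}{(1-\rho u)^2}.$$

Suppose first that $r=q_i$. With $d=r-\operatorname{Re}u\ge0$, we have

$$|1-\rho u|^2=(1-\rho r)^2+2\rho d,\qquad |2-(1+\rho)u|^2=\{2-(1+\rho)r\}^2+4(1+\rho)d .$$

Concavity of the square root and the inequality $2-(1+\rho)r\ge1-\rho r$ give

$$\rho|2-(1+\rho)u|+a\le(1+\rho)(1-\rho r)+\frac{2\rho(1+\rho)d}{1-\rho r}=\frac{1+\rho}{1-\rho r}|1-\rho u|^2 .$$

Consequently $\|E_i\|_*\le Nar(1+\rho)/(1-\rho r)$.

The function $(1+2t)(1-t)^2$ decreases on $[0,1]$, and $r\le2^{-1/2}$. Hence

$$(1+2\rho r)(1-\rho r)^2\ge1-\tfrac32\rho^2+2^{-1/2}\rho^3\ge(1-\rho^2)^2 .$$

It follows that

$$a^{-1}\|E_i\|_*^2\le N^2q_i^2\,\frac{1+2\rho q_i}a\le N^2q_i^2\big\{1+(\kappa-1)(\sqrt Q+\tfrac12)\big\}. \tag{A.2}$$

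Suppose next that $r=r_0>q_i$. Then $|1-\rho u|^2\ge(1-\rho/2)^2\ge a$, so $\|E_i\|_*\le N(aq_i+3r_0|\rho_i|)$. The inequality $(t+t')^2\le(1+\rho)t^2+(1+\rho^{-1})t'^2$ gives

$$a^{-1}\|E_i\|_*^2\le N^2\Big(q_i^2+\frac{18r_0^2\rho_i^2}{a\rho}\Big). \tag{A.3}$$

Here $\sum_{i\ne x}\rho_i^2=(\Sigma_1^2)_{xx}-1\le C_\lambda-1=\rho/a$. This is the only use of the upper eigenvalue bound.

Combining (A.1)–(A.3), we obtain

$$\|G\|_*^2\le N^2\big\{1+Q+(\kappa-1)Q(\sqrt Q+\tfrac12)+K-1\big\}.$$

For $0\le Q\le1/2$,

$$(1+Q)\log(1+Q)\ge Q\big(1+\tfrac12Q-\tfrac16Q^2\big)\ge Q\big(1+\tfrac5{12}Q\big)\ge Q\big(\sqrt Q+\tfrac12\big).$$

The last step holds because $\frac12+\frac5{12}t^2-t$ decreases on $[0,2^{-1/2}]$ and $17/24>2^{-1/2}$. Since

$$(1+Q)^\kappa\ge(1+Q)\{1+(\kappa-1)\log(1+Q)\},$$

we conclude that $\|G\|_*^2\le N^2K(1+Q)^\kappa=K^MW^\kappa$. ∎

#### A.2. The inequalities

For a real tensor $U$, let $F(\zeta)=\sum_jG(\zeta)_jU_j$. Properties (i) and (ii) and Hadamard's three-lines theorem give

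$$|F(\alpha)|\le\|U\|_1^{1-\alpha}\big(K^{M/2}W^{\kappa/2}\|U\|_\Sigma\big)^\alpha,\qquad0\le\alpha\le1. \tag{A.4}$$

*Proof of the inequality in Theorem 3.4.* Take $w_j=|U_j|$, $\sigma_j=\operatorname{sign}U_j$ and $r_0=0$. Then $K=W=1$, so (A.4) reads $|F(\alpha)|\le\|U\|_\Sigma^\alpha$. By (iii), $F(0)=1$ and $F'(0)=-\kappa H(U)/2$. Comparing right derivatives at zero gives $-\kappa H(U)/2\le\log\|U\|_\Sigma$. ∎

*Proof of Theorem 3.5.* We may assume that $S$ is nonempty. Let $w$ be its indicator, and choose signs with $\sigma_jU_j=|U_j|$. Take $r_0=1/(2\sqrt M)$, so that $K^M\le e^{9/(2a^2)}$.

Fix $\eta\in(0,1/4)$ with $(\rho+2\eta)/(1-2\eta)\le L$. Put $\Lambda=\log(2s)\log(2\min(s,M))$ and $\alpha=c_2\Lambda^{-1/2}$. Since $\tau\log s\le\Lambda$ and $\Lambda\ge(\log2)^2$, a small constant $c_2$ ensures that $\alpha\le1$ and $s^\nu\le1+\eta$. By (iii) and (iv),

$$|F(\alpha)|\ge\|U_S\|_1-\rho\|U_{S^c}\|_1-\eta\|U\|_1 .$$

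Apply the inequality $t^{1-\alpha}t'^\alpha\le\eta t+\eta^{-1/\alpha}t'$ to (A.4). This yields

$$(1-2\eta)\|U_S\|_1\le(\rho+2\eta)\|U_{S^c}\|_1+\eta^{-1/\alpha}K^{M/2}s^{\kappa/2}\|U\|_\Sigma .$$

Dividing by $1-2\eta$ proves the claim for a large enough $C_0$. ∎

#### A.3. Sharpness

In this subsection every factor is the $2\times2$ matrix of Theorem 3.4. We identify the indices of an order-$k$ tensor with the subsets of $\{1,\dots,k\}$.

*Proof of the optimality of $\kappa$ in Theorem 3.4.* Let $P(z)=\sum_{j\le d}\beta_jz^j$ be a real polynomial with $\sum_j|\beta_j|=1$ and a zero of order at least $J$ at $\rho$. Put $m(P)=\sum_jj|\beta_j|$. For $k\ge d$, define $U_x=\beta_{|x|}/\binom k{|x|}$. Then $\|U\|_1=1$ and

$$H(U)\le m(P)\log k+\log(d+1).$$

Each factor is the Gram matrix of the vectors $(1,0)$ and $(\rho,\sqrt{1-\rho^2})$. Using $\binom{k-i}{j-i}/\binom kj=\binom ji/\binom ki$, we find

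$$\|U\|_\Sigma^2=\sum_T(1-\rho^2)^{|T|}\Big(\sum_{x\supseteq T}\rho^{|x|-|T|}U_x\Big)^2=\sum_{i=J}^d\frac{(1-\rho^2)^i}{\binom ki}\Big(\frac{P^{(i)}(\rho)}{i!}\Big)^2 .$$

For fixed $P$, this is $O(k^{-J})$ as $k\to\infty$. Thus any constant that is valid in Theorem 3.4 is at least $J/m(P)$. It remains to make this ratio close to $\kappa$.

For a positive integer $q$, let

$$\psi(z)=\Big(\frac{\rho-z}{1-\rho z}\Big)^q\,\frac{1-z}2 .$$

We have $\psi(-1)=1$, and $|\psi|<1$ elsewhere on the unit circle. The radial logarithmic derivative $\operatorname{Re}(z\psi'/\psi)$ equals $q/\kappa+1/2$ at $z=-1$. It is therefore smaller than $\mu=q/\kappa+1$ near that point. Integrating along radii near $-1$, and using compactness elsewhere, we find $t\in(1,1/\rho)$ with $\max_{|z|=t}|\psi(z)|\le t^\mu$.

Write $\psi^N=\sum_j b_jz^j$. Cauchy's estimate gives $|b_j|\le t^{N\mu-j}$, while $\sum_j|b_j|\ge|\psi(-1)|^N=1$. Hence, for large $N$,

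$$\frac{\sum_jj|b_j|}{\sum_j|b_j|}\le N\mu+\sum_{j>N\mu}(j-N\mu)t^{-(j-N\mu)}<N(\mu+1).$$

Now $\psi^N=(z-\rho)^{qN}f(z)$, with $f$ analytic in $|z|<1/\rho$. Replace $f$ by a sufficiently long Taylor polynomial and normalize. This gives a polynomial $P$ with $J=qN$ and $m(P)<N(q/\kappa+2)$. Letting $q\to\infty$ completes the proof. ∎

**Lemma A.2.** *Fix $\epsilon\in(0,1)$. For all large $s$, there are an order $k\asymp\log s$, a tensor $V$ of order $k$ and a set $S$ with $|S|\le s-1$ such that*

$$\|V\|_1=1,\qquad\|V_S\|_1\ge7/8,\qquad\|V\|_\Sigma^2\le s^{-\kappa+\epsilon/2}.$$

*Proof.* Put $\kappa'=\kappa-\epsilon/4$. By the sharpness just proved, there are a fixed tensor $U$ with $\|U\|_1=1$ and a number $h>H(U)$ such that $\|U\|_\Sigma^2\le e^{-\kappa'h}$. Let

$$N=\lfloor h^{-1}\log(s-1)\rfloor,\qquad V=U^{\otimes N},\qquad S=\{j:|V_j|\ge e^{-Nh}\}.$$

Then $|S|\le e^{Nh}\le s-1$ and $\|V\|_\Sigma^2\le e^{-\kappa'hN}\lesssim s^{-\kappa'}$. If $j$ is drawn with probability $|V_j|$, then $-\log|V_j|$ is a sum of $N$ independent copies of a bounded variable with mean $H(U)<h$. The law of large numbers gives $\|V_S\|_1\to1$. ∎

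### B. Proofs of Theorem 3.1 and Proposition 3.3

Write $\ell=\log p$.

**Lemma B.1.** *If $s\ell/n\le c_1$, the following hold with probability at least $1-O(p^{-1})$.*

(i) *$|\widehat\pi_k-\pi_k|+\|\widehat\mu_k-\mu_k\|_\infty+\|(\widehat\Sigma-\Sigma)B\|_\infty\lesssim\sqrt{\ell/n}$.*

(ii) *For all $U,V$ supported on a common set of at most $2s$ indices,*

$$|\langle U,\widehat\mu_k-\mu_k\rangle|\lesssim\sqrt{s\ell/n}\,\|U\|_\Sigma,\qquad|\langle U,(\widehat\Sigma-\Sigma)V\rangle|\lesssim\sqrt{s\ell/n}\,\|U\|_\Sigma\|V\|_\Sigma .$$

(iii) *For all $U$, $\langle U,\widehat\Sigma U\rangle\ge\frac12\|U\|_\Sigma^2-C_2(\ell/n)\|U\|_1^2$.*

*Proof.* Hoeffding's inequality bounds $\widehat\pi_k-\pi_k$, and we condition on labels satisfying that bound. Then $\widehat\mu_k-\mu_k\sim N(0,\Sigma/n_k)$, with class sizes $n_k\gtrsim n$. Normal and chi-square tail bounds, with a union bound over indices or supports, prove the statements about the means.

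By Cochran's theorem and a diagonalization of the other modes, $\Sigma_m^{-1/2}\widehat\Sigma_m\Sigma_m^{-1/2}$ is distributed as $\sum_j\omega_jz_jz_j^T$. The $z_j$ are independent standard normal vectors. The weights $\omega_j$ are nonnegative, sum to one, and are at most $1/N_m$, where

$$N_m=(n-2)\prod_{m'\ne m}p_{m'}/\lambda_{\max}(\Sigma_{m'}).$$

Bernstein's inequality and a $1/4$-net (Vershynin, 2018, Sections 2.8 and 4.4) give the following bound. On any fixed subspace of dimension at most $d$, with probability at least $1-2e^{-t}$, this matrix differs from the identity in operator norm by at most a constant times

$$\sqrt{(d+t)/N_m}+(d+t)/N_m. \tag{B.1}$$

Assume without loss of generality that the first mode is the longest. Since $\operatorname{tr}\Sigma_m=p_m\ge2$, we have $\lambda_{\max}(\Sigma_m)/p_m\le1-a/2$. Hence $N_m\gtrsim np_1(1-a/2)^{-M}$ for $m\ge2$.

Apply (B.1) to these modes with $d=p_m$ and $t=2\ell$. Their relative errors sum to at most a constant times $M(1-a/2)^{M/2}\sqrt{\ell/n}\lesssim\sqrt{\ell/n}$. With $\widetilde\Sigma=\widehat\Sigma_1\otimes\Sigma_2\otimes\cdots\otimes\Sigma_M$, it follows that

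$$|\langle U,(\widehat\Sigma-\widetilde\Sigma)V\rangle|\lesssim\sqrt{\ell/n}\,\|U\|_{\widetilde\Sigma}\|V\|_{\widetilde\Sigma}\quad\text{for all }U,V. \tag{B.2}$$

For the first mode, $N_1\ge n-2$. A set of $d$ indices involves at most $d$ values of the first index. For a given $d\le n/\ell$, apply (B.1) with $t=(d+1)\ell$ and take a union bound over such sets of values. For all $U,V$ supported on a common set of at most $d$ indices, we obtain

$$|\langle U,(\widetilde\Sigma-\Sigma)V\rangle|\lesssim\sqrt{d\ell/n}\,\|U\|_\Sigma\|V\|_\Sigma. \tag{B.3}$$

Together with (B.2), the case $d=2s$ proves (ii).

Each entry of $(\widetilde\Sigma-\Sigma)B$ has the form $e_i^T(\widehat\Sigma_1-\Sigma_1)v$, where $v$ is a column of $B_{(1)}(\Sigma_2\otimes\cdots\otimes\Sigma_M)$. The unit diagonals imply $v^T\Sigma_1v\le\Delta^2$. Applying (B.1) with $d=2$ and $t=2\ell$ to each entry gives $\|(\widetilde\Sigma-\Sigma)B\|_\infty\lesssim\sqrt{\ell/n}$. By (B.3), $B$ and the coordinate tensors have bounded $\widetilde\Sigma$-norms. So (B.2) completes the proof of (i).

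For (iii) we use the sampling argument of Oliveira (2016). Take $d=\lfloor c_3n/\ell\rfloor$ with $c_3$ small; then $d\ge2$ if $c_1$ is small enough. By (B.2) and (B.3), the quadratic form of $\Xi=\widehat\Sigma-\Sigma/2$ is nonnegative on $d$-sparse tensors, and $\Xi_{jj}\le1$.

Given $U\ne0$, let $V$ be the average of $d$ independent tensors, each equal to $\|U\|_1\operatorname{sign}(U_j)e_j$ with probability $|U_j|/\|U\|_1$. Then

$$0\le \mathrm E\langle V,\Xi V\rangle\le(1-1/d)\langle U,\Xi U\rangle+\|U\|_1^2/d,$$

which gives (iii). ∎

**Lemma B.2.** *Let $f(Z)$ be the left side of (2.1). The classifier based on the sign of*

$$\widehat f(Z)=f(Z)+\langle U,Z-(\mu_1+\mu_2)/2\rangle+t$$

*has excess risk at most a constant times $\|U\|_\Sigma^2+t^2$.*

*Proof.* We may assume that $\|U\|_\Sigma\le\Delta/2$, since otherwise the bound is trivial. As $f$ is the posterior log-odds, the excess risk is the expectation of $\tanh(|f|/2)$ over the event that the two rules disagree. On that event $|f|\le|\widehat f-f|$.

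Within either class, write $\widehat f-f=\beta f+g$ with $g$ independent of $f$. Then $|\beta|\le\|U\|_\Sigma/\Delta\le1/2$ and $\mathrm Eg^2\lesssim\|U\|_\Sigma^2+t^2$. Disagreement implies $|f|\le2|g|$. The density of $f$ is at most $1/(\sqrt{2\pi}\Delta)$, so $\mathrm E[|f|\mathbf 1\{|f|\le2|g|\}]\lesssim \mathrm Eg^2$. ∎

*Proof of Theorem 3.1.* Write $\Gamma=\Gamma(s,M)$, $L=(1+\rho)/2$ and $\gamma=(1-L)/(1+L)$. Rearranging Theorem 3.5 gives

$$\|U_{S^c}\|_1-\|U_S\|_1\ge\gamma\|U\|_1-2\sqrt\Gamma\,\|U\|_\Sigma. \tag{B.4}$$

Work on the event of Lemma B.1, and let $S$ be the support of $B$. For large $C_1$, part (i) gives $2\|\widehat\delta-\widehat\Sigma B\|_\infty\le\gamma\lambda/2$.

Suppose that the objective (2.2) is no larger at $B+U$ than at $B$. Since $\|B+U\|_1-\|B\|_1\ge\|U_{S^c}\|_1-\|U_S\|_1$, inequality (B.4) yields

$$\langle U,\widehat\Sigma U\rangle+\tfrac12\gamma\lambda\|U\|_1\le2\lambda\sqrt\Gamma\,\|U\|_\Sigma .$$

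In particular $\|U\|_1\le4\gamma^{-1}\sqrt\Gamma\|U\|_\Sigma$. For small $c_1$, Lemma B.1(iii) then gives $\langle U,\widehat\Sigma U\rangle\ge\|U\|_\Sigma^2/4$. Hence $\|U\|_\Sigma\le8\lambda\sqrt\Gamma$. This sublevel set is therefore compact, so a minimizer exists, and (i) follows.

For (ii), apply Lemma B.2 with $U=\widehat B_\lambda-B$ and

$$t=\log\frac{\widehat\pi_2\pi_1}{\widehat\pi_1\pi_2}-\frac12\sum_{k=1}^2\langle B+U,\widehat\mu_k-\mu_k\rangle .$$

Lemma B.1 gives $|t|\lesssim\sqrt{s\ell/n}+\|U\|_1\sqrt{\ell/n}\lesssim\sqrt{\Gamma\ell/n}$. ∎

*Proof of Proposition 3.3.* On the event of Lemma B.1, $\widehat\Sigma$ is positive definite on every support of size at most $2s$, so a minimizer $B+U$ exists. Comparing it with $B$ and using part (ii), we get

$$\tfrac12\|U\|_\Sigma^2\le\langle U,\widehat\Sigma U\rangle\le2\langle U,\widehat\delta-\widehat\Sigma B\rangle\lesssim\sqrt{s\ell/n}\,\|U\|_\Sigma .$$

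The same lemma gives $|t|\lesssim\sqrt{s\ell/n}$ for the intercept error. Now apply Lemma B.2. ∎

### C. Proof of Theorem 3.2

**Step 1: the parameter.** Take $k$, $V$ and $S$ from Lemma A.2. Since $s\le n$, a large $C_\epsilon$ makes $k/M$ as small as we wish. In particular, we may assume that $k\le M/8$ and $2^{-M/4}\le1/n$.

Let the first $k$ factors be the $2\times2$ matrix of Theorem 3.4, and let the others be identity matrices. Then $\Sigma$ is block diagonal, with $2^{M-k}$ identical blocks. Place $V$ and $S$ in the first block, and fix an index $j_*$ in the second. Let $\sigma$ equal $\operatorname{sign}V$ on $S$ and zero elsewhere. Define

$$B=C(e_{j_*}+\sigma/s),\qquad\mu_1=0,\qquad\mu_2=\Sigma B,\qquad\pi_1=\pi_2=1/2 .$$

Because $\|\sigma\|_\Sigma\le s$, we have $C\le\Delta\le\sqrt2C$. Hence this parameter belongs to $\mathcal G_0$.

**Step 2: an event that does not involve $\lambda$.** Let $\xi=\widehat\delta-\delta$. Given the labels, $\xi\sim N(0,v\Sigma)$, where $v\in[4/n,8/n]$ with probability tending to one. The following statements also hold with probability tending to one.

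(a) $\|\xi\|_\infty\lesssim\sqrt{M/n}$, and $|\xi_j|\lesssim\sqrt{k/n}$ throughout the first block.

(b) There is a set $\mathcal J$ of at least $2^{M/2}$ indices on which $|\xi_j|\ge\sqrt{M/n}$. These indices lie in distinct blocks other than the first two.

(c) $\|(\widehat\Sigma-\Sigma)U\|_*\le2^{-M/4}\|U\|_\Sigma$ for all $U$.

Statement (a) is a union bound. For (b), choose one index in each remaining block. These entries of $\xi$ are conditionally independent, and for large $M$ each exceeds the threshold with probability at least $2^{-M/4}$. There are at least $2^{7M/8}-2$ of them, so Chebyshev's inequality applies. For (c), use (B.1) with $d=2$, $t=M$ and $N_m\ge2^{M-k-1}$, and sum the relative errors over the modes.

We work on this event. By (c), $\widehat\Sigma$ is positive definite, so (2.2) has a unique solution for each $\lambda$.

**Step 3: consequences of a small risk.** Put $\chi^2=s^{\kappa-\epsilon}M/n$, which tends to zero. Suppose that some $\lambda$ gives an excess risk smaller than $s^{\kappa-\epsilon}\log p/n$, and hence smaller than $\chi^2$. We derive a contradiction for all large $s$.

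A constant rule has risk $1/2$, so $\widehat B_\lambda\ne0$. This forces $\lambda\le2\|\widehat\delta\|_\infty\lesssim1$.

Let $\phi$ be the angle between $\widehat B_\lambda$ and $B$ in the $\Sigma$-inner product. Whatever the intercept, the risk is at least $\Phi(-\Delta\max(\cos\phi,0)/2)$, where $\Phi$ is the standard normal distribution function. Since $R_{\rm opt}=\Phi(-\Delta/2)$, we get $1-\cos\phi\lesssim\chi^2$. Thus

$$\widehat B_\lambda=\beta B+U,\qquad\beta>0,\qquad\|U\|_\Sigma\lesssim\chi\beta .$$

The optimality condition for (2.2) gives a subgradient $g$ of $\|\cdot\|_1$ at $\widehat B_\lambda$ such that

$$\tfrac\lambda2g=\xi+f,\qquad f=(1-\beta)\Sigma B-\Sigma U-(\widehat\Sigma-\Sigma)\widehat B_\lambda. \tag{C.1}$$

The unit diagonal implies $\|\cdot\|_\infty\le\|\cdot\|_*$. Evaluating (C.1) at $j_*$, where $(\Sigma B)_{j_*}=C$, gives $|1-\beta|\lesssim\lambda+\chi(1+\beta)$. Therefore $\beta\lesssim1$ and $\|f\|_*\lesssim\lambda+\chi$.

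The coordinate tensors indexed by $\mathcal J$ are $\Sigma$-orthonormal, so $\sum_{j\in\mathcal J}f_j^2\le\|f\|_*^2\lesssim1$. Hence some $j\in\mathcal J$ has $|f_j|\lesssim2^{-M/4}\le1/n$. Evaluating (C.1) at this index gives $\lambda\ge\sqrt{M/n}$. It follows that

$$\|f\|_*\lesssim\lambda s^{(\kappa-\epsilon)/2}.$$

By (a), $2|\xi_j|/\lambda\lesssim\sqrt{k/M}$ on the first block. For large $C_\epsilon$ this ratio is at most $\gamma/2$, with $\gamma$ as in (B.4). We conclude that every tensor $T$ supported in the first block satisfies

$$|\langle g,T\rangle|\le\tfrac\gamma2\|T\|_1+C_3s^{(\kappa-\epsilon)/2}\|T\|_\Sigma. \tag{C.2}$$

**Step 4: the contradiction.** Let $T$ be the restriction of $U$ to the first block, so that $\|T\|_\Sigma\le\|U\|_\Sigma$. On this block, $\widehat B_\lambda=\beta C\sigma/s+T$. The subgradient inequality and (B.4), applied at order $k$, give

$$\langle g,T\rangle\ge\|T_{S^c}\|_1-\|T_S\|_1\ge\gamma\|T\|_1-2\Gamma(s,k)^{1/2}\|T\|_\Sigma .$$

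Since $k\asymp\log s$, we have $\Gamma(s,k)=s^{\kappa+o(1)}$. Combining the last display with (C.2) and $M/n\le s^{-2\kappa-2}$, we obtain

$$\|T\|_1\le s^{\kappa/2+o(1)}\chi\beta\le s^{-1-\epsilon/2+o(1)}\beta=o(\beta/s).$$

Thus $\widehat B_\lambda$ has the signs $\sigma$ on $S$, and so $g=\sigma$ there. Finally, apply (C.2) to $V$:

$$\tfrac34\le\|V_S\|_1-\|V_{S^c}\|_1\le\langle g,V\rangle\le\tfrac12+C_3s^{-\epsilon/4}.$$

This is false for large $s$. None of the constants depends on $\lambda$, so the theorem follows. ∎

## References

BELLEC, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

CAI, T. and ZHANG, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *Journal of the Royal Statistical Society: Series B* **81** 675–705.

DE, A., O'DONNELL, R. and SERVEDIO, R. (2017). Sharp bounds for population recovery. arXiv:1703.01474.

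DE, A., SAKS, M. and TANG, S. (2016). Noisy population recovery in polynomial time. arXiv:1602.07616.

DUARTE, M. F. and BARANIUK, R. G. (2012). Kronecker compressive sensing. *IEEE Transactions on Image Processing* **21** 494–504.

HAFNER, C. M., LINTON, O. B. and TANG, H. (2020). Estimation of a multiplicative correlation structure in the large dimensional case. *Journal of Econometrics* **217** 431–470.

HIRSCHMAN, I. I. (1957). A note on entropy. *American Journal of Mathematics* **79** 152–156.

JOKAR, S. and MEHRMANN, V. (2009). Sparse representation of solutions of Kronecker product systems. arXiv:0902.4587.

KELNER, J., KOEHLER, F., MEKA, R. and ROHATGI, D. (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

KOTHARI, R. (2014). An optimal quantum algorithm for the oracle identification problem. In *Proceedings of STACS 2014*.

LOVETT, S. and ZHANG, J. (2015). Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. In *Proceedings of STOC 2015*.

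MIN, K. and MAI, Q. Optimality in high-dimensional tensor discriminant analysis. Manuscript.

MOITRA, A. and SAKS, M. (2013). A polynomial time algorithm for lossy population recovery. In *Proceedings of FOCS 2013*.

OLIVEIRA, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields* **166** 1175–1194.

PAN, Y., MAI, Q. and ZHANG, X. (2019). Covariate-adjusted tensor classification in high dimensions. *Journal of the American Statistical Association* **114** 1305–1319.

POLYANSKIY, Y., SURESH, A. T. and WU, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.

VAN DE GEER, S. (2018). On tight bounds for the Lasso. *Journal of Machine Learning Research* **19**.

VAN DE GEER, S. and BÜHLMANN, P. (2009). On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics* **3** 1360–1392.

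VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

ZHANG, Y., WAINWRIGHT, M. J. and JORDAN, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics* **11** 752–799.
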